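# Clearance, Margin and Sphere Packing: Sharp Sample Complexity in Learning-Based Collision Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motion planners can replace exact collision detection with a learned classifier such as a Support Vector Machine (SVM). For configurations of clearance at least $\delta$ in $[0,1]^d$, Tubul, Tamar, Solovey and Salzman obtained a feature-space margin of order $\delta^{5d/8}$, and a sample complexity of order $\varepsilon^{-2}(\sqrt d/\delta)^{9d/4}$ for error $\varepsilon$. We replace both estimates by sharp ones. The optimal sample complexity is $(1+o(1))P/(2e\varepsilon)$, where $P$ is the largest number of configurations at mutual distance at least $2\delta$. Hard-SVM with Gaussian grid features attains it, leading constant included, when a coin settles near-zero scores. The best margin over all feature maps has order $\delta^{d/2}$. Its constant lies between those given by the optimal sphere packing and by the Cohn–Elkies bound, and it equals the former exactly when that bound is sharp. We also give a detector whose guarantee covers the whole configuration space.

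## I. Introduction

A motion planner searches the configuration space (C-space) of a robot for a path that avoids obstacles. Much of its running time goes to *collision detection* (CD), the test of whether a given configuration is free [1]. A *learned collision detector* (LCD) answers this test with a classifier trained on labeled configurations [2], [3]. Each label costs a call to an exact detector, so we would like to know how many labels are needed.

Tubul et al. [4] bounded this number in terms of clearance. With $n_0:=\sqrt d/\delta$, they showed that $n_0^d$ Gaussian features separate the configurations of clearance at least $\delta$ with margin $8/(9^{9/8}n_0^{5d/8})$. They deduced that Hard-SVM reaches error $\varepsilon$ on these configurations, with confidence $1-\xi$, from

$$\frac1{\varepsilon^2}\left[\frac{9^{9/4}}4\,n_0^{9d/4}+8\ln\frac2\xi\right]\tag{1}$$

samples. They asked whether other features or learners could soften the dependence on $d$ and $\delta$.

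We determine how far this can go. Let $P=P(\delta)$ be the largest size of a subset of $[0,1]^d$ whose points are pairwise at least $2\delta$ apart. We show that (1) can be replaced by

$$\frac1\varepsilon\left(\sqrt{P/e}+\sqrt{\ln(1/\xi)}\right)^2,$$

and by half of this if undecided queries are answered at random. No learner improves the resulting leading term $P/(2e\varepsilon)$. We also find the best exponent for converting clearance into margin, and the best constant in several dimensions.

We review earlier work (Sec. II) and background (Sec. III) before stating the theorems (Sec. IV). We then remove the need to know $\delta$ (Sec. V), evaluate the bounds (Sec. VI) and list limitations (Sec. VII).

## II. Related Work

### A. Learning-Based Collision Detection

Fastron [2] and DiffCo [3] use kernel classifiers as fast proxies for CD. Bialkowski et al. [5] skip exact tests by storing balls that are certified to be free. Our detectors share this idea, in that a label certifies a neighborhood. The closest work is [4], whose model we adopt.

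### B. Sample Complexity

Bound (1) rests on a textbook margin bound [6, Thm. 15.4], and stronger tools exist. Hard-SVM needs $O((N+\ln(1/\xi))/\varepsilon)$ samples, where $N$ may be the number of features [7] or the squared ratio of radius to margin [8]. For the features of [4], the former gives $N=n_0^d$. For small $\delta$ this exceeds $P$ by a factor exponential in $d$.

For unrestricted learners, the *order* $\Theta((P+\ln(1/\xi))/\varepsilon)$ follows from the theory of partial concept classes [9], [10]; see also [11], [12]. These results do not determine the leading constant, and the learners that attain this order there are not SVMs. Our lower bound adapts the classical construction behind the constant $1/(2e)$ for expected error [13, Ch. 14]. What is new is the matching upper bound.

That bound passes through the missing mass in a metric space, studied by Berend and Kontorovich [14] and by Maurer [15]. We reduce it to the discrete missing mass with no loss, using the mass-shifting idea of Motzkin and Straus [16]. In Thm. 5 we turn a count of deletable subsamples into moment bounds, a device we take from [8].

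### C. Margins and Packings

Optimizing the margin over all feature maps is the subject of margin complexity [17]. Our lower bound on the margin is in the spirit of the theta functions of Lovász and Schrijver [18], [19], which were linked to SVMs on finite graphs in [20], [21]. Its periodization step is that of Cohn and Elkies [22]. To our knowledge, the connection between clearance and the Cohn–Elkies bound, and the characterization of equality, are new.

## III. Algorithmic Background

### A. Classification

A learner receives $m$ independent draws $x_i\sim\mathcal D$ with labels $y_i=f(x_i)\in\{\pm1\}$ and returns a predictor. Its *error* is the probability of mislabeling a fresh draw. If the predictor tosses coins, this probability includes them. All sets and maps are Borel.

### B. Support Vector Machines

Let $\phi$ map configurations into a separable real Hilbert space, with kernel $K(x,z):=\langle\phi(x),\phi(z)\rangle$. *Hard-SVM* returns the shortest $w$ with $y_i\langle w,\phi(x_i)\rangle\ge1$ for all $i$. The *score* of $x$ is $\langle w,\phi(x)\rangle$.

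This is the homogeneous version, which is the one covered by [6, Thm. 15.4]. A solver with a bias term returns it when the mirrored examples $(-\phi(x_i),-y_i)$ are added.

By the KKT conditions, a feasible $w$ is optimal if and only if $w=\sum_i\alpha_iy_i\phi(x_i)$ with weights $\alpha_i\ge0$ that are positive only on tight constraints. In that case $\sum_i\alpha_i=\|w\|^2$.

### C. Sphere Packing

Let $V_d$ be the volume of the unit ball. Let $\rho_d$ be the largest number of centers per unit volume in a packing of $\mathbb R^d$ by unit balls. Translating an optimal packing at random, and repeating a finite one with period $1+2\delta$, give respectively

$$\rho_d\,\delta^{-d}\le P(\delta)\le\rho_d\,(2+1/\delta)^d.\tag{2}$$

Call $F:\mathbb R^d\to\mathbb R$ *auxiliary* if it is continuous, integrable and positive definite, with $F(0)=1$, $\int F>0$, and $F(u)\le0$ for $\|u\|\ge2$. The Cohn–Elkies bound [22] states that

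$$\rho_d\le\lambda_d:=\inf_{F\text{ auxiliary}}\frac1{\int F}.$$

Restricting to Schwartz functions does not change $\lambda_d$: multiply by a wide smooth bump, convolve with a narrow one, both nonnegative and positive definite, and rescale.

The bound is sharp for $d=1,8,24$, where $\rho_d=\frac12,\frac1{16},1$ [22]–[24]. A recent preprint [25] proves sharpness for $d=2$, where $\rho_2=1/\sqrt{12}$. It is not sharp for $d=3,4,5$ [26].

## IV. Theoretical Framework

We first define the quantities to be bounded, and then state our results on margin and on sample complexity.

### A. Definitions

A *scene* is a partition of $\mathcal X:=[0,1]^d$ into a forbidden part, where $f=+1$, and a free part, where $f=-1$.

**Definition 1 (Clearance and $\delta$-interior [4]).** The clearance of $x$ is $\mathrm{cl}(x):=\inf\{\|x-z\|:f(z)\ne f(x)\}$. The $\delta$-interior is $\mathcal X^\delta:=\{x:\mathrm{cl}(x)\ge\delta\}$.

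**Definition 2 (Margin).** The margin of a feature map is

$$\gamma_\delta(\phi):=\inf_{\text{scenes}}\ \sup_{\|w\|\le1}\ \inf_{x\in\mathcal X^\delta}f(x)\langle w,\phi(x)\rangle .$$

Let $\gamma^*(\delta)$ be its supremum over all maps with $\|\phi(x)\|\le1$ on $\mathcal X$.

**Definition 3 (Sample complexity).** Let $m^*(\varepsilon,\xi)$ be the least $m$ for which some learner has error at most $\varepsilon$ with probability at least $1-\xi$, for every scene and every distribution on $\mathcal X^\delta$.

We use two concrete feature maps.

- The *Gaussian grid features* of [4] are $\phi(x)=(e^{-\|x-c\|^2/\sigma^2})_c$. Here $c$ ranges over the centers of the $n^d$ grid cells of side $1/n$.
- The *ball features* are $\phi(x)=\mathbf 1_{B(x,\delta)}/\sqrt{V_d\delta^d}\in L^2(\mathbb R^d)$. Their kernel is the relative overlap of two balls.

**Lemma 1.** A finite labeled set lies in the $\delta$-interior of some scene that agrees with its labels if and only if oppositely labeled points are at least $2\delta$ apart.

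*Proof.* The midpoint of two oppositely labeled points of $\mathcal X^\delta$ differs in label from one of them, so half their distance is at least $\delta$. Conversely, declare forbidden exactly the points within distance $\delta$ of a positive point. ∎

### B. Theorems

We sketch each argument here. Complete proofs are in the appendix.

**Theorem 1 (Feature-space margin).** For every $d\ge1$, every $\delta>0$ and every auxiliary $F$, the feature map with kernel $F((x-z)/\delta)$ satisfies

$$\gamma_\delta(\phi)^2\ge\Big(\frac{\delta}{1+2\delta}\Big)^d\int F.$$

The ball features are of this form, with $\int F=V_d$. Moreover,

$$\rho_d\,\delta^{-d}\le P(\delta)\le\gamma^*(\delta)^{-2}\le\lambda_d\,(2+1/\delta)^d .$$

*Proof (sketch).* Oppositely labeled points have nonpositive inner product, so the hardest scene has a single label. For that scene, periodization bounds the margin. In the other direction, we label a packing at random. ∎

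Thus $d/2$ is the optimal exponent. The next theorem says when the constant in the packing bound is also attained.

**Theorem 2 (When packing determines the margin).** The limit $\kappa_d:=\lim_{\delta\to0}\delta^d\gamma^*(\delta)^{-2}$ exists and lies in $[\rho_d,\lambda_d]$. Furthermore,

$$\kappa_d=\rho_d\iff\lambda_d=\rho_d .$$

*Proof (sketch).* Averaging nearly optimal feature maps over translations yields a stationary kernel. If $\kappa_d=\rho_d$, randomly labeled dense packings are nearly extremal for it. Perturbing their labels and adding light test points forces the kernel to be an optimal auxiliary function. ∎

As $\delta\to0$, therefore, $\gamma^*(\delta)$ is asymptotic to $\sqrt{2\delta}$, $4\delta^4$ and $\delta^{12}$ for $d=1,8,24$. Given [25], it is asymptotic to $12^{1/4}\delta$ for $d=2$. For $d=3,4,5$, no family of feature maps reaches the packing bound asymptotically.

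We now turn to the main result, and write

$$N(p,\xi):=\Big(\sqrt{p/e}+\sqrt{\ln(1/\xi)}\Big)^2 .$$

**Theorem 3 (Sample complexity of Hard-SVM).** Let $0<r<\delta$, let $n$ be a positive integer with $n^2r^2\ge2d(\ln n+6)$, and set

$$\sigma:=1/n,\qquad \tau:=4e^{3d/2}n^de^{-2n^2\delta^2},\qquad p:=P(\delta-r).$$

Fix any scene and any distribution $\mathcal D$ on $\mathcal X^\delta$. Train Hard-SVM with Gaussian grid features on $m$ samples, and call $x$ *undecided* if its score lies in $[-\tau,\tau]$. Then:

1. On $\mathcal X^\delta$, every score outside $[-\tau,\tau]$ has the correct sign.
2. With probability at least $1-\xi$, the undecided points have mass at most $N(p,\xi)/m$.

Hence predicting the sign of the score has error at most $\varepsilon$, with confidence $1-\xi$, once $m\ge N(p,\xi)/\varepsilon$. If a fair coin answers undecided queries, $m\ge N(p,\xi)/(2\varepsilon)$ suffices. For all sufficiently small $r$ we have $p=P(\delta)$.

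*Proof (sketch).* Every training point has substantial dual weight within distance $r$. This weight decides all queries within distance $2(\delta-r)$ of that point. The exponential moments of the remaining mass are convex under moving probability between nearby points, so the worst distribution is supported on a packing. ∎

**Theorem 4 (Optimality).** Let $0<\varepsilon\le1/(2e)$, $0<\xi\le1/2$ and $P=P(\delta)\ge2$. Then

$$\max\left\{\frac{P-8\sqrt P}{2e\varepsilon},\ \frac{1-2\varepsilon}{2\varepsilon}\ln\frac1{2\xi}\right\}\le m^*(\varepsilon,\xi)\le\left\lceil\frac{N(P,\xi)}{2\varepsilon}\right\rceil .$$

In particular, $m^*=(1+o(1))P/(2e\varepsilon)$ whenever $\ln(1/\xi)=o(P)$, uniformly in $d$ and $\varepsilon$. For fixed $d$ and $\xi$,

$$m^*(\varepsilon,\xi)\sim\frac{\rho_d}{2e\,\varepsilon\,\delta^d}\qquad(\delta\to0).$$

*Proof (sketch).* The upper bound is Thm. 3. For the lower bound, we label a packing at random and give all but one of its points mass about $1/m$. A fraction of about $1/e$ of them is never sampled, and half of those are guessed wrongly. ∎

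Thm. 3 uses narrow Gaussians. At the price of an absolute constant, no tuning is needed. Call a kernel *local* if $K(x,z)>0$ for $\|x-z\|<2\delta$ and $K(x,z)=0$ otherwise.

**Theorem 5 (Local kernels).** For any local kernel, any scene and any $\mathcal D$ on $\mathcal X^\delta$, every nonzero Hard-SVM score on $\mathcal X^\delta$ has the correct sign. With probability at least $1-\xi$, the points of score zero have mass at most

$$\frac{P(\delta)+\log_2(4/\xi)}m .$$

*Proof (sketch).* Consider subsamples whose points all get score zero once the subsample is deleted. Each is determined by a union of connected components of a graph on the support vectors. This graph has at most $P(\delta)$ components. ∎

The ball features are local, so they attain both the optimal margin exponent and the optimal order of sample complexity.

### C. Discussion

A grid with $\lfloor n_0/2\rfloor+1$ cells per side has cells of diameter below $2\delta$. Hence $P\le n_0^d$ for $\delta\le\sqrt d$, and Thm. 3 improves (1) throughout its range. By (2), the bound $\rho_d\le1/V_d$ and Stirling's formula,

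$$P^{1/d}\le(1+o(1))(1+2\delta)\,n_0/\sqrt{2\pi e}\qquad(d\to\infty).$$

This is the exponential gain over the bound from [7]. Recently announced packing estimates (see [27]) replace $\sqrt{2\pi e}$ by a constant slightly above $2\pi$. By Thm. 4, the factor $\delta^{-d}$ cannot be removed by any learner.

The margin of Thm. 1 cannot be had by reanalyzing the parameters of [4], namely $n=n_0$ and $\sigma^2=2\delta^2/\ln(9n^d)$. With those parameters and $n\ge2$, a grid vertex $x$ has

$$\|\phi(x)\|^2\le\Big(\sum_{k\in\mathbb Z}n^{-(k+1/2)^2}\Big)^d\le3^dn^{-d/4}.$$

The vertices contain a $2\delta$-separated set of size $\Omega_d(n^d)$. The random-label argument of Appendix C therefore limits the margin to $O_d(n^{-5d/8})$. Normalizing does not help, since $\|\phi\|\ge1$ at cell centers.

## V. LCD with Statistical Guarantees

Now let $\mathcal D$ be a distribution on all of $\mathcal X$ with $\mathcal D(\mathrm{cl}=0)=0$. As in [4], the exact detector reports labels and clearances. The adaptive procedure of [4] doubles $m$ while halving $\delta$. It need not halt, because halving $\delta$ multiplies the first term in the bracket of (1) by $2^{9d/4}$. We instead choose $\delta$ once, as an empirical quantile.

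**Algorithm 1** (input $\varepsilon,\xi\in(0,1)$).

1. Set $j:=\lceil4\ln(3/\xi)\rceil$ and draw $\lceil4j/\varepsilon\rceil$ configurations.
2. Let $\delta$ be the $j$-th smallest of their clearances, capped at $1$.
3. Set $m:=\big\lceil\frac2\varepsilon\big((2+1/\delta)^d/V_d+\log_2\frac{12}\xi\big)\big\rceil$. Draw fresh configurations until $m$ of them lie in $\mathcal X^\delta$.
4. Train Hard-SVM with ball features on these $m$ points. Report "free" exactly when the score is negative.

**Lemma 2.** Alg. 1 halts almost surely, and its detector never reports a forbidden point of $\mathcal X^\delta$ as free. With probability at least $1-\xi$, its error under $\mathcal D$ is at most $\varepsilon$ and

$$\delta\ge\delta_\varepsilon:=\sup\{t\le1:\mathcal D(\mathrm{cl}<t)\le\varepsilon/20\}>0 .$$

*Proof.* Almost surely every drawn $x$ has $\mathrm{cl}(x)>0$ and $\mathcal D(\mathrm{cl}\ge\mathrm{cl}(x))>0$, so Step 3 halts. The claim on forbidden points follows from Thm. 5. We now bound three failure probabilities by $\xi/3$ each.

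Let $q:=\inf\{t:\mathcal D(\mathrm{cl}\le t)\ge\varepsilon/2\}$. The number of draws in Step 1 with clearance at most $q$ is binomial with mean at least $2j$. Chernoff's bound gives $\Pr[\delta>q]\le e^{-j/4}\le\xi/3$. When $\delta\le q$, we have $\mathcal D(\mathrm{cl}<\delta)\le\varepsilon/2$.

The number of draws with clearance below $\delta_\varepsilon$ has mean at most $j/4$. Hence $\Pr[\delta<\delta_\varepsilon]\le(e/4)^j\le\xi/3$.

Finally, given $\delta$, apply Thm. 5 and (2) to $\mathcal D$ conditioned on $\mathcal X^\delta$. The conditional error exceeds $\varepsilon/2$ with probability at most $\xi/3$. ∎

## VI. Numerical Results

The table evaluates the bounds at $\delta=\varepsilon=\xi=0.05$. We bound $P$ by (2), using $\rho_3=1/\sqrt{32}$ [28] and the values in Sec. III-C. The entries come from the formulas and are not experiments.

| $d$ | Bound (1) | Thm. 3, sign rule | Thm. 3, with coin | Lower bound |
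|---|---|---|---|---|
| 2 | $4.8\cdot10^{10}$ | $1.6\cdot10^3$ | $7.9\cdot10^2$ | $1.1\cdot10^2$ |
| 3 | $3.5\cdot10^{14}$ | $1.6\cdot10^4$ | $7.9\cdot10^3$ | $4.1\cdot10^3$ |
| 8 | $4.9\cdot10^{35}$ | $2.5\cdot10^{10}$ | $1.3\cdot10^{10}$ | $5.9\cdot10^9$ |

## VII. Conclusion and Future Work

Under a clearance assumption alone, the packing number determines the sample complexity of CD to first order, and Hard-SVM attains it. It determines the best margin to first order exactly in the dimensions where the Cohn–Elkies bound is sharp.

We do not know $\kappa_d$ in the other dimensions. The scores in Thm. 3 can be very small and need high precision. It would therefore be useful to know whether the ball features also attain the sharp constant. Finally, our lower bounds range over arbitrary scenes and assume that the learner sees only labels. Known kinematics or clearance values may allow fewer samples.

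## Appendix

A set is *$s$-separated* if its points are pairwise at least $s$ apart.

### A. Statistics

**Lemma 3 (Missing mass).** Let $s>0$, and suppose every $s$-separated subset of $\mathcal X$ has at most $p$ points. Let $U$ be the $\mathcal D$-mass of the points at distance at least $s$ from all of $m$ independent draws from $\mathcal D$. Then $\Pr[mU>N(p,\xi)]\le\xi$.

*Proof.* We show that for $0<\theta<1$,

$$\mathbb E\,e^{\theta mU}\le\exp\Big(\frac pe\cdot\frac\theta{1-\theta}\Big).\tag{3}$$

With $a:=p/e$ and $b:=\ln(1/\xi)$, Markov's inequality at $\theta=\sqrt b/(\sqrt a+\sqrt b)$ then gives $\Pr[mU>(\sqrt a+\sqrt b)^2]\le e^{-b}$.

*Separated support.* Suppose $\mathcal D$ has an $s$-separated support, with masses $q_i$. There are at most $p$ atoms, and $U$ is the total mass of the unsampled ones. Summing over sets $A$ of atoms,

$$\mathbb E\,e^{\theta mU}=\sum_A\Big(1-\sum_{i\in A}q_i\Big)^m\prod_{i\in A}(e^{\theta mq_i}-1)\le\prod_i\Big(1+e^{-mq_i}(e^{\theta mq_i}-1)\Big).$$

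For $x\ge0$ we have $e^{-x}(e^{\theta x}-1)\le\theta xe^{-(1-\theta)x}\le\theta/(e(1-\theta))$. This gives (3).

*Finite support.* Suppose two atoms $u\neq v$ satisfy $\|u-v\|<s$. Redistribute their joint mass so that $u$ gets the fraction $t\in[0,1]$. We claim that each moment $\mathbb EU^k$ is convex in $t$.

This moment is the probability that $k$ independent queries are all at distance at least $s$ from all $m$ training points. Condition on which of the $m+k$ draws land in $\{u,v\}$, and on the values of the others. The law of this information does not depend on $t$.

If both a query and a training point land in $\{u,v\}$, the conditional probability is zero. Otherwise some $j\ge0$ draws of a single kind land there. The event then consists of a condition on the other draws, together with the requirement that these $j$ draws lie in a fixed subset of $\{u,v\}$. Its probability is $0$, $1$, $t^j$ or $(1-t)^j$. All four are convex, which proves the claim.

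Hence $\mathbb Ee^{\theta mU}$ is convex in $t$. Moving to a suitable endpoint removes an atom without decreasing it. Repeating this reduces to a separated support.

*General $\mathcal D$.* Apply (3) to the empirical distribution of $T$ draws from $\mathcal D$, and average over these draws. As $T\to\infty$, the $m+k$ resampled indices are distinct with probability tending to one. So the averaged $k$-th moment tends to $\mathbb EU^k$. Fatou's lemma for the exponential series gives (3). ∎

### B. Margins as Energies

In Appendices B–D we rescale by $1/\delta$. The cube becomes $[0,\ell]^d$ with $\ell=1/\delta$, and the separation $2\delta$ becomes $2$.

A *pattern* $\mu$ is a finite list of points $x_i$, labels $y_i=\pm1$ and weights $a_i\ge0$, in which oppositely labeled points are at least $2$ apart. Its mass and energy are

$$|\mu|:=\sum_ia_i,\qquad\mathcal E(\mu):=\sum_{i,j}a_ia_jy_iy_jK(x_i,x_j)=\Big\|\sum_ia_iy_i\phi(x_i)\Big\|^2 .$$

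We write $\mathcal E_F$ when $K(x,z)=F(x-z)$.

**Lemma 4.** $\gamma_\delta(\phi)^2$ is the infimum of $\mathcal E(\mu)$ over patterns of mass one in the cube.

*Proof.* For a nonempty subset $Z$ of a Hilbert space,

$$\sup_{\|w\|\le1}\inf_{z\in Z}\langle w,z\rangle=\operatorname{dist}(0,\operatorname{conv}Z).$$

One inequality is Cauchy–Schwarz. For the other, point $w$ toward the nearest point of the closed convex hull, or take $w=0$ if the distance is zero. Apply this to $Z=\{f(x)\phi(x):x\in\mathcal X^\delta\}$ and use Lemma 1. ∎

**Lemma 5 (Periodization, after [22]).** Let $H$ be continuous, positive definite and compactly supported, and let $\Lambda>0$. For all points $x_i$ and reals $a_i$,

$$\sum_{i,j}a_ia_j\sum_{k\in\mathbb Z^d}H(x_i-x_j+\Lambda k)\ge\Lambda^{-d}\Big(\sum_ia_i\Big)^2\int H .$$

*Proof.* The periodization of $H$ is continuous, with Fourier coefficients $\Lambda^{-d}\widehat H(k/\Lambda)\ge0$. Approximate it uniformly by its Fejér means. Every frequency contributes a nonnegative amount to the left side, and frequency zero contributes the right side. ∎

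Below, $T_R(u):=\operatorname{vol}(B(0,R)\cap B(u,R))/(V_dR^d)$. This function is continuous and positive definite, takes values in $[0,1]$, and vanishes for $\|u\|\ge2R$. It tends to $1$ pointwise as $R\to\infty$.

### C. Proof of Thm. 1

Let $F$ be auxiliary and let $\mu$ be a pattern of mass one in $[0,\ell]^d$. If $y_i\ne y_j$ then $F(x_i-x_j)\le0$. Therefore

$$\mathcal E_F(\mu)\ge\sum_{i,j}a_ia_jF(x_i-x_j).$$

Apply Lemma 5 with $H=FT_R$ and $\Lambda=\ell+2$. For $k\ne0$ we have $\|x_i-x_j+\Lambda k\|\ge2$, so these terms are nonpositive and may be dropped. Letting $R\to\infty$ gives $\mathcal E_F(\mu)\ge(\ell+2)^{-d}\int F$.

By Lemma 4 this is the first claim. The ball features correspond to $F=T_1$, for which $\int T_1=V_d$. Optimizing over $F$ gives $\gamma^*(\delta)^{-2}\le\lambda_d(\ell+2)^d$.

Conversely, let $\|\phi\|\le1$. Give the $P$ points of a largest $2$-separated set weights $1/P$ and independent uniform labels. The expected energy is $P^{-2}\sum_i\|\phi(x_i)\|^2\le1/P$. So $\gamma^*(\delta)^2\le1/P$ by Lemma 4. The remaining inequality is (2). ∎

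### D. Proof of Thm. 2

Let $\kappa:=\liminf_{\delta\to0}\delta^d\gamma^*(\delta)^{-2}$. By Thm. 1, $\kappa\in[\rho_d,\lambda_d]$.

**Step 1: a stationary kernel.** We construct a real, continuous, positive definite $F$ with $F(0)\le1$ such that, for every $\ell>0$ and every pattern in a cube of side $\ell$,

$$\mathcal E_F(\mu)\ge\frac{|\mu|^2}{\kappa(\ell+2)^d}.\tag{4}$$

Along some sequence $L\to\infty$ there are maps $\phi_L$ on $[0,L]^d$, of norm at most one, under which every pattern has energy at least $|\mu|^2/((\kappa+o(1))L^d)$. Extend $\phi_L$ by zero and set

$$F_L(u):=L^{-d}\int_{\mathbb R^d}\langle\phi_L(t),\phi_L(t+u)\rangle\,dt .$$

As the autocorrelation of a square-integrable map, $F_L$ is continuous, even and positive definite. Also $F_L(0)\le1$, and $\mathcal E_{F_L}(\mu)=L^{-d}\int\mathcal E_{\phi_L}(\mu+t)\,dt$.

Let $\mu$ lie in $[0,\ell]^d$ and put $J:=\lfloor L/(\ell+2)\rfloor-1$. For $t\in[0,\ell+2)^d$, consider the translates $\mu+t+(\ell+2)k$ with $k\in\{0,\dots,J-1\}^d$. They lie in $[0,L]^d$ and are pairwise at least $2$ apart. Multiply the labels of each by an independent uniform sign. Their union is then a pattern of mass $J^d|\mu|$, and taking its expected energy gives

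$$\sum_k\mathcal E_{\phi_L}\big(\mu+t+(\ell+2)k\big)\ge\frac{J^{2d}|\mu|^2}{(\kappa+o(1))L^d}.$$

Integrating over $t$ shows that $F_L$ satisfies (4) up to a factor $1-o(1)$. For fixed $\ell$, this factor does not depend on $\mu$.

By Bochner's theorem, $F_L$ is the Fourier transform of a symmetric measure $\omega_L$ of mass at most one. Pass to a subsequence on which $\omega_L\to\omega$ vaguely, and let $F$ be the transform of $\omega$.

First take a pattern whose opposite labels are more than $2$ apart. Spread each weight uniformly over a ball of small radius $\eta$, obtaining a signed density $\mu_\eta$. By Riemann sums, the inequality for $F_L$ holds for $\mu_\eta$, with $\ell+2\eta$ in place of $\ell$. The function $|\widehat{\mu_\eta}|^2$ is continuous and vanishes at infinity, so

$$\mathcal E_{F_L}(\mu_\eta)=\int|\widehat{\mu_\eta}|^2\,d\omega_L\longrightarrow\mathcal E_F(\mu_\eta).$$

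Letting $\eta\to0$ proves (4) for such patterns. A general pattern is a limit of its dilations by factors above one, so (4) follows by continuity of $F$.

By Lemma 4 and (4), $\gamma^*(\delta)^{-2}\le\kappa(2+1/\delta)^d$ for all $\delta$. Thus the limit $\kappa_d$ exists and equals $\kappa$. Clearly $\lambda_d=\rho_d$ implies $\kappa_d=\rho_d$.

For the converse, assume $\kappa=\rho_d=:\rho$. Fix $R>2$ and let $\ell\to\infty$. Let $I$ be a largest $2$-separated subset of $[0,\ell]^d$, and put $p:=|I|$ and $M:=\rho(\ell+2)^d$. By (2), $p\sim\rho\ell^d$ and $0\le M-p=o(\ell^d)$. By (4), every pattern in the cube satisfies

$$\mathcal E_F(\mu)\ge|\mu|^2/M\ge2|\mu|-M.\tag{5}$$

**Step 2: nearby packing points are almost orthogonal.** Let $S$ be the sum of $|F(x-x')|$ over ordered pairs of distinct points of $I$ at distance at most $2R$. We claim that $S=o(\ell^d)$.

Take any matching on $I$, and give all points of $I$ unit weight. Label each matched pair so that $y_xy_{x'}F(x-x')=-|F(x-x')|$. Multiply the labels of each pair, and of each unmatched point, by independent uniform signs. Taking expectations in (5),

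$$p-2\sum_{\text{matched pairs}}|F(x-x')|\ge2p-M .$$

So the sum over any matching is at most $(M-p)/2$. The pairs at distance at most $2R$ form a graph whose degrees are bounded in terms of $R$ and $d$. Its edges therefore split into boundedly many matchings, which proves the claim.

**Step 3: test points.** Define

$$G(u):=\begin{cases}F(u),&\|u\|<2,\\-|F(u)|,&2\le\|u\|\le R,\\0,&\|u\|>R,\end{cases}\qquad g(z):=\sum_{x\in I}G(z-x).$$

For $v\in[0,3R)^d$ let $Z:=(v+3R\mathbb Z^d)\cap[0,\ell]^d$. Give the points of $I$ weight $1$ and those of $Z$ weight $t>0$. The *block* of $z\in Z$ consists of $z$ and the points of $I$ within distance $R$ of it. Blocks are disjoint.

In the block of $z$, label $z$ by $+1$, as well as every $x\in I$ with $\|x-z\|<2$. Label each other $x$ in the block so that $y_xF(z-x)=-|F(z-x)|$. Multiply the labels of each block by an independent uniform sign, and give the remaining points of $I$ independent uniform labels.

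Points closer than $2$ receive equal labels, so this is a pattern. Taking expectations in (5),

$$p+S+2t\sum_{z\in Z}g(z)+t^2|Z|\ge2(p+t|Z|)-M .$$

Integrating over $v$ gives

$$2t\int_{[0,\ell]^d}g\ge(2t-t^2)\ell^d-o(\ell^d).$$

Only $O(\ell^{d-1})$ points of $I$ lie within $R$ of the boundary of the cube. Hence $\int_{[0,\ell]^d}g=p\int G+o(\ell^d)$. Dividing by $2t\ell^d$ and letting $\ell\to\infty$ yields $\rho\int G\ge1-t/2$. Now let $t\to0$ and then $R\to\infty$:

$$\int_{\|u\|<2}F-\int_{\|u\|\ge2}|F|\ge\frac1\rho .\tag{6}$$

In particular, $F$ is integrable.

**Step 4: the sign of $F$.** Fix $R>2$ again. Apply Lemma 5 to $I$ with unit weights, $H=FT_R$ and $\Lambda=\ell+2R$. The terms with $k\ne0$ vanish, so

$$p+S\ge p^2(\ell+2R)^{-d}\int FT_R .$$

Divide by $p$, and let $\ell\to\infty$ and then $R\to\infty$. This gives $\int F\le1/\rho$.

Subtracting (6), we get $\int_{\|u\|\ge2}(F+|F|)\le0$. By continuity, $F(u)\le0$ for $\|u\|\ge2$. Then (6) reads $\int F\ge1/\rho$. So $F/F(0)$ is auxiliary and has integral at least $1/\rho$. Hence $\lambda_d\le\rho_d$. ∎

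### E. Proof of Thm. 3

The assumption on $n$ says that

$$e^{n^2r^2/2}\ge e^{6d}n^d>16e^{3d}n^d.\tag{7}$$

**The kernel.** By the parallelogram law,

$$K(x,z)=e^{-n^2\|x-z\|^2/2}\sum_ce^{-2n^2\|(x+z)/2-c\|^2}.$$

Every point of $\mathcal X$ is within $\sqrt d/(2n)$ of a center, so the sum is at least $e^{-d/2}$. The sum also factors over coordinates. Each factor is at most $1+\int_{\mathbb R}e^{-2t^2}dt<e$. Therefore

$$e^{-d/2}\le K(x,z)\,e^{n^2\|x-z\|^2/2}\le e^d.\tag{8}$$

**Feasibility.** Let $w^0$ have coordinates $2e^{d/4}f(c)$, and let $x\in\mathcal X^\delta$. All centers closer than $\delta$ to $x$ share its label. These include the nearest center, since $\sqrt d/(2n)<r<\delta$. By (7),

$$f(x)\langle w^0,\phi(x)\rangle\ge2-2e^{d/4}n^de^{-n^2\delta^2}\ge1 .$$

So the Hard-SVM solution $w$ exists, and its weights satisfy

$$\sum_i\alpha_i=\|w\|^2\le\|w^0\|^2=4e^{d/2}n^d=:W .$$

**Wrong signs.** For $x\in\mathcal X^\delta$, training points of the opposite label are at least $2\delta$ away, by Lemma 1. By (8), they contribute at most $e^dWe^{-2n^2\delta^2}=\tau$ to the score in absolute value. Thus

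$$f(x)\langle w,\phi(x)\rangle\ge\sum_{i:\,y_i=f(x)}\alpha_iK(x_i,x)-\tau\ge-\tau.\tag{9}$$

This proves part 1.

**Undecided points.** Fix a training point $x_j$. Let $A$ be the total weight $\alpha_i$ of the training points within distance $r$ of it. By feasibility, (8) and (7),

$$1\le\sum_i\alpha_iK(x_i,x_j)\le e^dA+e^dWe^{-n^2r^2/2}\le e^dA+\tfrac12 .$$

Hence $A\ge e^{-d}/2$.

Now let $x\in\mathcal X^\delta$ satisfy $\|x-x_j\|<2(\delta-r)$. The points counted in $A$ are within $2\delta-r$ of $x$, so they share its label. Since $(2\delta-r)^2\le4\delta^2-r^2$, their contribution to the sum in (9) is at least

$$\tfrac12e^{-3d/2}e^{n^2r^2/2}e^{-2n^2\delta^2}>8e^{3d/2}n^de^{-2n^2\delta^2}=2\tau .$$

So $x$ is not undecided. Part 2 follows from Lemma 3 with $s=2(\delta-r)$.

By part 1, the sign rule errs only on undecided points. The coin rule errs with probability exactly half their mass.

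Finally, among tuples of $P(\delta)+1$ points of $\mathcal X$, the minimum pairwise distance attains a maximum by compactness. This maximum is below $2\delta$, so $P(\delta-r)=P(\delta)$ for small $r$. ∎

### F. Proof of Thm. 4

The upper bound is Thm. 3 with small $r$. For the lower bounds, label a largest $2\delta$-separated set independently and uniformly. By Lemma 1, every outcome comes from a scene. It suffices to bound from below the failure probability averaged over the labels.

**First bound.** We may assume $P>64$. Put $k:=P-1$. Give $k$ of the points mass $q:=2e\varepsilon/k\le1/k$ each, and give the remaining mass to the last point. Suppose that

$$m\le\frac{P-8\sqrt P}{2e\varepsilon}\le\frac{k-7\sqrt k}{2e\varepsilon}.$$

Then $mq\le1-7/\sqrt k$. Using $e^x\ge1+x$,

$$(1-q)^m\ge e^{-mq/(1-q)}\ge\frac1e\Big(1+\frac{7/\sqrt k-q}{1-q}\Big)\ge\frac1e\Big(1+\frac6{\sqrt k}\Big).$$

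Let $Q$ be the number of unsampled points among the first $k$. Let $Y$ be the sum, over those points, of the probability that the predictor mislabels them. The error is at least $qY$.

Given the labeled sample and the learner's training randomness, the summands of $Y$ are independent, lie in $[0,1]$ and have mean $1/2$. The indicators that sum to $Q$ are pairwise negatively correlated. Hence

$$\mathbb EY=\frac k2(1-q)^m\ge\frac k{2e}+\frac{3\sqrt k}e,\qquad\operatorname{Var}Y\le\frac k4+\frac{\operatorname{Var}Q}4\le\frac k2 .$$

Chebyshev's inequality gives $\Pr[Y\le k/(2e)]\le e^2/18<1/2$. Since $qk/(2e)=\varepsilon$, the error exceeds $\varepsilon$ with probability greater than $1/2\ge\xi$.

**Second bound.** Use two of the points, one of them with mass $q\in(2\varepsilon,1)$. It is unsampled with probability $(1-q)^m$. In that case, with probability at least $1/2$ over its label, the error is at least $q/2>\varepsilon$. So a successful learner has $(1-q)^m\le2\xi$. Let $q\downarrow2\varepsilon$ and use $-\ln(1-2\varepsilon)\le2\varepsilon/(1-2\varepsilon)$.

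The asymptotic statements follow from these bounds and (2). ∎

### G. Proof of Thm. 5

Put $\psi(x):=f(x)\phi(x)$. By Lemma 1 and locality,

$$\langle\psi(x),\psi(z)\rangle=K(x,z)\ge0\qquad(x,z\in\mathcal X^\delta).$$

Every sample is separable, for instance by $\sum_i\psi(x_i)/K(x_i,x_i)$. The solution $w$ is a nonnegative combination of the $\psi(x_i)$. So $\langle w,\psi(x)\rangle\ge0$ on $\mathcal X^\delta$, which is the first claim.

**Counting.** Let $(x_i)_{i\in T}$ be a finite family in $\mathcal X^\delta$, and write $\psi_i:=\psi(x_i)$. Let $w_A$ be the solution for the subfamily $A$, with $w_\emptyset=0$. Call $B\subseteq T$ *blind* if $\langle w_{T\setminus B},\psi_j\rangle=0$ for all $j\in B$. We show that there are at most $2^P$ blind sets.

Fix a KKT representation $w_T=\sum_{i\in\Sigma}\nu_i\psi_i$ with all $\nu_i>0$. Join $i,j\in\Sigma$ when $\|x_i-x_j\|<2\delta$. Choosing one point per connected component gives a $2\delta$-separated set, so there are at most $P$ components.

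Let $B$ be blind, and take KKT representations

$$u:=w_{T\setminus B}=\sum_{i\notin B}\alpha_i\psi_i,\qquad v:=w_B=\sum_{j\in B}\beta_j\psi_j .$$

All inner products are nonnegative, so $u+v$ is feasible for $T$. If $\alpha_i>0$, blindness forces $\psi_i\perp\psi_j$ for all $j\in B$. Then $\langle v,\psi_i\rangle=0$, and constraint $i$ stays tight. If $\beta_j>0$, constraint $j$ stays tight because $\langle u,\psi_j\rangle=0$. By the KKT conditions, $w_T=u+v$.

Now split $w_T=u'+v'$, where

$$u':=\sum_{i\in\Sigma\setminus B}\nu_i\psi_i,\qquad v':=\sum_{j\in\Sigma\cap B}\nu_j\psi_j .$$

Blindness gives $u\perp v$ and $u\perp v'$. For $i\in\Sigma\setminus B$ we have $\langle u+v,\psi_i\rangle=1$ and $\langle u,\psi_i\rangle\ge1$, so $\langle v,\psi_i\rangle=0$. Hence $u'\perp v$. Since $u'-u=v-v'$,

$$\|u'-u\|^2=\langle u'-u,\,v-v'\rangle=-\langle u',v'\rangle\le0 .$$

Thus $u=u'$ and $\langle u',v'\rangle=0$. The second identity means that no edge joins $\Sigma\setminus B$ to $\Sigma\cap B$, so $\Sigma\setminus B$ is a union of components. This union determines $u$. In turn, $u$ determines $B=\{j:\langle u,\psi_j\rangle=0\}$. This proves the count.

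**Moments.** Let $U$ be the mass of the points of score zero. Then $\mathbb EU^k$ is the probability that the last $k$ of $m+k$ independent draws form a blind set. By exchangeability,

$$\mathbb EU^k\le2^P\Big/\binom{m+k}k\le\frac{2^Pk!}{m^k}.$$

Summing the exponential series,

$$\mathbb E\,2^{mU}\le2^P\sum_{k\ge0}(\ln2)^k<2^{P+2}.$$

Markov's inequality gives $\Pr[mU>P+\log_2(4/\xi)]\le\xi$. ∎
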